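# A Min-Cut Law for the Entanglement of Clifford-Encoded Block-Product States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entanglement of a stabilizer state is a matrix rank, but the known extensions of this formula become uninformative or exponentially costly when magic is extensive. We determine, up to a constant factor, the entanglement of Clifford-encoded block-product (CEBP) states. For pure blocks drawn from any fixed finite list, every Rényi entropy across every cut is within a constant factor of a min-cut $\Delta$ of the encoder, which is computable in polynomial time. For single-qubit blocks we find the optimal purity bounds: $T$ states always give a purity between $2^{-\Delta}$ and $(7/8)^{\Delta}$. The law extends to entanglement cost below a constant noise threshold, and to mutual information for mixed blocks. For arbitrary blocks, with no gap assumption, a classical polynomial-time estimator gives the second Rényi entropy within a factor that depends only on the block size. Finally, Clifford channels fed with unlimited $d$-qubit states have exponentially small fidelity with many copies of any pure state of magical-entanglement depth above $d$.

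## I. Introduction

The entanglement of a many-qubit state is usually difficult to determine, even when a preparation circuit is known. Stabilizer states are an exception, since their entropy is half the rank of a binary matrix [1]. Liao and Zhuang recently introduced the larger class of CEBP states, in which a Clifford unitary acts on a product of arbitrary small blocks [2]. They proved that these states can be learned from polynomially many copies, and gave an example with extensive entanglement and magic.

Existing methods do not say how entangled a given member of this class is. For stabilizer nullity $\nu$, Gu, Oliviero and Leone determine entropies to additive error $O(\nu)$, and compute the second Rényi entropy in time $O(4^\nu n^3)$ [3]; see also Ref. [4]. CEBP states can have $\nu=n$. Min-cut formulas of Ryu–Takayanagi type [5] hold for special encoders, such as suitable perfect-tensor networks and random networks of large bond dimension [6, 7]. They also hold when helpers may choose their measurements optimally [8, 9]. The closest results are those of Haug [10] and of Aguilar, Jerbi, Eisert and Bittel [11]. They use quadratic relations among Bell samples to identify the Clifford cuts across which a pure state has zero or very small entanglement.

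This leaves a basic question: *how much entanglement must a given Clifford encoder create from magic inputs?*

We show that it must create a constant fraction of the most that it could create from any block-product input. Both amounts are governed by a min-cut of the encoder's Choi state. No assumption is made on the depth, geometry or randomness of the encoder. Stabilizer inputs can cancel the entangling action of a Clifford circuit completely, whereas magic inputs reduce it by at most a constant factor.

The proof selects a set of input blocks that forces entanglement whatever the other inputs are. This certificate tolerates noise, and so applies to mixed states. It also yields an estimator for arbitrary blocks, and shows that the depth $d_{\rm GME}$ proposed in Ref. [2] is stable under approximation, discarding and mixing.

Section II defines the min-cut. Section III describes the certificate and states the guarantees. Section IV applies them to Clifford channels, and Section V lists open questions. Proofs are in the Supplemental Material (SM).

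## II. State Class and Entanglement Problem

An $n$-qubit CEBP state has the form $\rho=U(\bigotimes_a\rho_a)U^\dagger$, with $U$ Clifford and each $\rho_a$ on at most $d$ qubits. Fix a set $A$ of output qubits, with complement $\bar A$. We write $S_\alpha(A)$ for the Rényi entropy of $\rho_A$. Logarithms have base two.

Call a pure state *prime* if it is not an eigenvector of any nonidentity Pauli operator and no Clifford makes it a product across a bipartition. Splitting blocks for as long as possible brings any pure CEBP state to a normal form

$$
|\psi\rangle=U\Big(|0\rangle^{\otimes t}\otimes\bigotimes_{a=1}^K|\phi_a\rangle\Big),\qquad \phi_a\text{ prime on at most }d\text{ qubits}.\tag{1}
$$

Every nonstabilizer pure qubit is prime, including $|T\rangle=(|0\rangle+e^{i\pi/4}|1\rangle)/\sqrt2$.

Keep the $t$ ancillas in Eq. (1), and replace each $\phi_a$ by half of a maximally entangled state with a reference $R_a$. The result is a stabilizer state $|U\rangle$, the Choi state of the encoder. For $L\subseteq[K]$, let $E(L)$ be its entropy on $A\cup\bigcup_{a\in L}R_a$. The *min-cut* is

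$$
\Delta:=\min_{L\subseteq[K]}E(L).\tag{2}
$$

Thus each block is assigned to one side of the cut so that the encoder is as local as possible. The function $E$ is submodular and is evaluated by Gaussian elimination, so $\Delta$ is computable in polynomial time [12].

For example, a permutation of single-qubit blocks has $\Delta=0$. The example of Ref. [2], with $n/2$ disjoint CNOT gates across the cut, has $\Delta=n/2$. The same gates fix $|0\rangle^{\otimes n}$, which is why stabilizer inputs must be counted as ancillas.

**Problem 1 (Entanglement of CEBP states).** Given a tableau of $U$, the block states and the set $A$, determine the entanglement across $A|\bar A$ within a factor independent of $n$, $U$ and $A$.

**Theorem 2 (Informal).** *For fixed prime blocks the answer is $\Theta(\Delta)$, and it remains so under a small constant amount of noise on every block.*

## III. The Min-Cut Law

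The argument has two ingredients. Purity is the bias of a quadratic function of independent Bell outcomes, and a pivoting procedure finds blocks that keep this bias small.

### A. Purity in a hidden Pauli frame

Label Pauli operators $P(v)$ by $v\in V=\mathbb F_2^{2n}=\bigoplus_aV_a$, where each ancilla counts as a block. The symplectic form splits as $\omega=\sum_a\omega_a$. Define the *cut form* $G_A$ by setting $G_A(u,v)=1$ exactly when the restrictions of $UP(u)U^\dagger$ and $UP(v)U^\dagger$ to $A$ anticommute.

A Bell measurement on two copies of block $a$ returns a label $x_a\in V_a$ with some distribution $p_a$ [13]. With independent $x_a\sim p_a$,

$$
\operatorname{Tr}\rho_A^2=\mathbb E\,(-1)^{q_A(x)},\tag{3}
$$

where $q_A$ is quadratic and its polar form $q_A(u+v)+q_A(u)+q_A(v)+q_A(0)$ is $G_A$ (SM, Sec. S1).

Let $\Omega_a$ be the support of $p_a$, let $H_a$ be the span of $\Omega_a+\Omega_a$, and put $H=\bigoplus_aH_a$. Let $\mathcal K_a$ consist of the polar forms, restricted to $H_a$, of the quadratic functions that vanish on $\Omega_a$. These are the forms that block $a$ cannot detect. Throughout, $\gamma\in(0,1/2]$ is a lower bound on all nonzero values of the $p_a$. For $T$ states, $\gamma=1/4$.

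### B. Sketch of the algorithm

The procedure first eliminates couplings between blocks, one pair of blocks at a time. It then records the blocks on which a detectable form remains.

**Algorithm 1. Entanglement certificate.**

*Input:* an alternating form $G$ on $V$ and the supports $\Omega_a$. *Output:* a set $C$ of blocks.

1. Set $G'\leftarrow G$ and $J\leftarrow\emptyset$.
2. While there are distinct $a,b\notin J$ and vectors $u_a\in\Omega_a+\Omega_a$, $u_b\in\Omega_b+\Omega_b$ with $G'(u_a,u_b)=1$, do the following. Put $\ell=G'(\cdot,u_a)$ and $\ell'=G'(\cdot,u_b)$, add $a,b$ to $J$, and update
$$G'(x,y)\leftarrow G'(x,y)+\ell(x)\ell'(y)+\ell'(x)\ell(y).$$
3. Set $D\leftarrow\{a\notin J: G'|_{H_a}\notin\mathcal K_a\}$ and return $C=J\cup D$.

**Proposition 3 (Certificate).** *Let the $p_a$ be any distributions whose nonzero values are at least $\gamma$, with $\dim V_a\le2d$. Every run of Algorithm 1 has the following properties.*

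*(i) Let $q$ be quadratic with polar form $G$. Draw $x_a\sim p_a$ independently for $a\in C$, and fix the other $x_a\in V_a$ arbitrarily. Then $|\mathbb E(-1)^{q(x)}|\le2^{-\gamma^3|C|}$.*

*(ii) There are $\kappa_a\in\mathcal K_a$ such that $G+\sum_a\kappa_a$ has rank at most $5d|C|$ on $H$.*

Gowers and Karam proved that a biased polynomial on a restricted alphabet agrees there with one of bounded rank [14]. Proposition 3 is a quadratic, blockwise statement of that kind. We need both its linear bound and its freedom in the coordinates outside $C$.

### C. End-to-End Guarantees

**Theorem 4 (Min-cut law).** *For every state of the form (1), every $A$ and every $\alpha\in[0,\infty]$,*

$$
\frac{\gamma^3}{5d}\,\Delta\le S_\alpha(A)\le\Delta.\tag{4}
$$

*Suppose that $d=1$ and $\langle\phi_a|P|\phi_a\rangle^2\le1-\mu$ for all $a$ and all $P\in\{X,Y,Z\}$. Then*

$$
2^{-\Delta}\le\operatorname{Tr}\rho_A^2\le(1-\mu^2/2)^\Delta.\tag{5}
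$$

*Both bounds in Eq. (5) are attained for every $\Delta$ and every $\mu\in(0,2/3]$.*

For $T$ states, $\mu=1/2$, so $0.19\,\Delta\le S_2(A)\le S_1(A)\le\Delta$. Equation (4) also bounds the Schmidt rank in terms of the von Neumann entropy. If a pure CEBP state on a chain has entropy at most $s$ across every bond, it is an *exact* matrix product state of bond dimension at most $2^{5ds/\gamma^3}$.

For mixed states, let $E_C$ be the entanglement cost and $E_R^\infty$ the regularized relative entropy of entanglement. With $h$ the binary entropy, put $h_d(\eta)=h(\eta)+\eta\log(2^d-1)$.

**Theorem 5 (Mixed states).** *(a) Replace the input in Eq. (1) by any state $\sigma$, possibly correlated, in which each block and each ancilla has fidelity at least $1-\eta\ge1/2$ with its intended state. Then $\rho=U\sigma U^\dagger$ satisfies*

$$
E_C(\rho)\ge E_R^\infty(\rho)\ge\frac{\gamma^3-2h_d(\eta)}{5d}\,\Delta .\tag{6}
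$$

*For $d=1$ the coefficient may be replaced by $-\frac12\log(1-\mu^2/2)-2h(\eta)$. If $\sigma$ is block-product and the ancillas are exact, then also $E_C(\rho)\le\Delta$.*

*(b) Let $\rho$ be any CEBP state. Its canonical purification $|\sqrt\rho\rangle$ is a pure CEBP state with blocks of at most $2d$ qubits. Let $\tilde\gamma$ and $\tilde\Delta$ refer to a normal form of this state and to the doubled region $AA'$. Then*

$$
\frac{\tilde\gamma^3}{10d}\,\tilde\Delta\le I(A:\bar A)\le\tilde\Delta.\tag{7}
$$

*If every block other than the ancillas is a full-rank qubit whose Bloch vector lies on no coordinate axis, then $\tilde\Delta=2\Delta$.*

Thus depolarized $T$ states of infidelity at most $0.5\%$ produce entanglement cost $\Theta(\Delta)$ under every Clifford encoder. At any fixed infidelity below $1/2$, they produce mutual information $\Theta(\Delta)$.

By the sharpness of Eq. (5), the constant in Eq. (4) must degrade as the blocks approach stabilizer states. A randomized version of the certificate removes this dependence.

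**Theorem 6 (Arbitrary blocks).** *For each $d$ there are a constant $c_d>0$ and a randomized classical polynomial-time algorithm with the following property. Given $U$, $A$ and any pure or mixed blocks of at most $d$ qubits, it outputs an integer $R\in[0,n]$ with*

$$
c_d\,\mathbb ER\le S_2(A)\le3d\,\mathbb ER.\tag{8}
$$

Block states are given by rational matrix entries. Averaging $O(n^2\varepsilon^{-2}\log\delta^{-1})$ runs gives $\mathbb ER$ within $\varepsilon$ with probability $1-\delta$. Since $S_\infty\le S_\alpha\le\frac{\alpha}{\alpha-1}S_\infty$, the estimator covers every fixed order $\alpha>1$.

## IV. Clifford-Entanglable States

Liao and Zhuang define the depth $d_{\rm GME}$ of a pure state as the least block size among its CEBP representations. They also suggest enlarging the class by Clifford channels and classical mixing [2]. Accordingly, let $\mathrm{CE}_d$ be the set of mixtures of marginals of CEBP states with block size at most $d$, with no limit on the number of discarded qubits. This includes the outputs of non-adaptive Clifford channels [15] on block-product inputs.

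**Theorem 7 (Strong converse for depth).** *Let $\phi$ be a prime state of $m>d$ qubits whose nonzero Bell probabilities are at least $\gamma$. Every $\tau\in\mathrm{CE}_d$ on $mN$ qubits satisfies*

$$
\langle\phi^{\otimes N}|\tau|\phi^{\otimes N}\rangle\le2^{-\gamma^3N/(40m)}.\tag{9}
$$

A pure state with $d_{\rm GME}>d$ has a prime factor on more than $d$ qubits. Decoding and discarding the other factors preserves $\mathrm{CE}_d$ and cannot lower fidelity. The best fidelity between $\mathrm{CE}_d$ and $N$ copies of a pure state is therefore one if $d_{\rm GME}\le d$, and $2^{-\Omega(N)}$ otherwise.

As an example, take $\mathrm{CCZ}|+\rangle^{\otimes3}$. It has one Bell outcome of probability $1/8$ and 28 of probability $1/32$. The number of outcomes is Clifford invariant, multiplicative over tensor factors, and always at least two. Since 29 is a prime number, the state is prime.

Now suppose that a protocol chooses its Clifford gates according to $k$ measured bits. Its output is bounded above, as an operator, by the sum of the $2^k$ outputs obtained by fixing those choices in advance. By Eq. (9), preparing $N$ CCZ states with constant fidelity requires $k=\Omega(N)$, however many one- and two-qubit magic states are supplied.

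## V. Discussion

Extensive magic makes the entanglement of a CEBP state rigid. Up to a constant factor, it depends only on the encoder and on the positions of the prime factors. The zero-entanglement classification of Ref. [10] is the case $\Delta=0$ of a law that holds at every scale.

Several questions remain open. We have optimized the constants only in Eq. (5), and the constant $c_d$ in our proof may be very small. Theorem 6 does not cover the von Neumann entropy. We do not know whether Theorem 5(a) holds for distillable entanglement, or whether an approximation ratio arbitrarily close to one is achievable in polynomial time.

---

# Supplemental Material

## S1. Pauli Preliminaries and Bell Distributions

### S1.1 Quadratic functions and purity

"Quadratic" means of degree at most two over $\mathbb F_2$. If the polar form of $q$ has rank $2j$, then $q$ is an affine function plus $j$ products of independent linear forms. Two standard facts follow.

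- **(F1)** The uniform average of $(-1)^q$ has modulus at most $2^{-j}$, with equality if the polar form is nondegenerate.
- **(F2)** The function $(-1)^q$ is a linear combination of characters whose coefficients have total modulus at most $2^j$.

Let $Q(v)$ be the parity of the number of $Y$ factors in the Hermitian Pauli $P(v)$. Its polar form is $\omega$. On the Bell vector $(P(x)\otimes I)|\Phi\rangle$, the operator $P(v)\otimes P(v)$ has eigenvalue $(-1)^{Q(v)+\omega(v,x)}$. A state $\sigma$ with Bell distribution $p$ therefore has squared Pauli scores

$$
s(v):=\big(\operatorname{Tr}\sigma P(v)\big)^2=\sum_xp(x)(-1)^{Q(v)+\omega(v,x)}.\tag{S1}
$$

Applying the same Clifford to both copies permutes the Bell basis up to phases.

Let $W$ be the space of labels $v$ for which $UP(v)U^\dagger$ is supported on $A$. Let $\Pi$ be the projection onto $W$ along its symplectic complement, so that $G_A(u,v)=\omega(\Pi u,\Pi v)$. For $v\in W$ we have $Q(v)+\omega(v,x)=Q(v+\Pi x)+Q(\Pi x)$. By (F1),

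$$
2^{-|A|}\sum_{v\in W}(-1)^{Q(v)+\omega(v,x)}=(-1)^{q_A(x)},\qquad q_A(x)=Q(\Pi x)+\text{const}.\tag{S2}
$$

Consequently, for any input $\sigma$ and $\rho=U\sigma U^\dagger$,

$$
\operatorname{Tr}\rho_A^2=2^{-|A|}\sum_{v\in W}s(v)=\mathbb E_{x\sim p}(-1)^{q_A(x)}.\tag{S3}
$$

The Bell distribution of a product state is a product, which gives Eq. (3).

The entropy of a region in a pure stabilizer state is half the rank of the commutation form of the stabilizers restricted to that region [1]. The stabilizers of $|U\rangle$ are indexed by $\langle Z_1,\dots,Z_t\rangle\oplus\bigoplus_{a\in[K]}V_a$. By Lemma S.1 below, this space is $H$. With $\omega_L=\sum_{a\in L}\omega_a$, we obtain

$$
E(L)=\tfrac12\operatorname{rank}\,(G_A+\omega_L)|_H.\tag{S4}
$$

### S1.2 Prime blocks

The prime case of the next lemma is a special case of Theorem 1 of Haug [10]. We reproduce his argument for completeness.

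**Lemma S.1.** *An ancilla has $H_a=\langle Z\rangle$ and $\mathcal K_a=\{0\}$. A prime block has $H_a=V_a$ and $\mathcal K_a\subseteq\{0,\omega_a\}$.*

*Proof.* The Bell distribution of $|0\rangle$ is uniform on $\{0,Z\}$, which gives the first claim.

For prime $\phi$, we have $s(v)<1$ whenever $v\ne0$. By Eq. (S1), no nonzero linear function is constant on $\Omega_a$, so $H_a=V_a$. The labels with $s(v)>0$ also span $V_a$. Otherwise a nonidentity Pauli would commute with $|\phi\rangle\langle\phi|$.

Let a quadratic $g$ vanish on $\Omega_a$, and write its polar form as $\omega(Fu,v)$ with $F$ self-adjoint. The Bell-diagonal unitary $(-1)^{g}$ fixes $|\phi\rangle^{\otimes2}$. It conjugates $P(v)\otimes I$ to $P(v+Fv)\otimes P(Fv)$, up to a phase. Hence

$$
s(v)=s(v+Fv)\,s(Fv).\tag{S5}
$$

Suppose $F^2\ne F$. Choose $v\notin\ker(F^2+F)$ with the largest score, which is positive. Both $Fv$ and $v+Fv$ are nonzero, so Eq. (S5) gives each a strictly larger score than $v$. They sum to $v$, so one lies outside the kernel, a contradiction.

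Thus $V_a$ is the orthogonal direct sum of $\operatorname{im}F$ and $\ker F$. If both are nonzero, a Clifford maps them to the two sides of a bipartition. Summing Eq. (S5) over $v$ shows that the two marginal purities have product one, contrary to primeness. Hence $F$ is zero or the identity. ∎

## S2. Certified Pivoting

**Lemma S.2 (Random principal submatrices).** *Let $M$ be a nonsingular alternating $2r\times2r$ matrix over $\mathbb F_2$. Let $T$ contain each index independently with probability $\theta$. Then*

$$\mathbb E\,2^{-\frac12\operatorname{rank}M[T]}\le(1-\theta^2/2)^r.$$

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Expanding the Pfaffian along the first row gives an index $j$ such that $M_{1j}=1$ and the matrix $M_0$ obtained by deleting indices $1,j$ is nonsingular. The Schur complement $M_1$ of the block $\{1,j\}$ is also nonsingular and alternating.

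Put $T'=T\setminus\{1,j\}$. With probability $\theta^2$, both indices lie in $T$, and then $\operatorname{rank}M[T]=2+\operatorname{rank}M_1[T']$. Otherwise we use $\operatorname{rank}M[T]\ge\operatorname{rank}M_0[T']$. The set $T'$ is independent of this alternative, so the expectation is at most $(\theta^2/2+1-\theta^2)(1-\theta^2/2)^{r-1}$. ∎

**Lemma S.3 (Coupled blocks).** *Let $q$ be quadratic with polar form $G$. Let $J$ consist of $2r$ blocks, with vectors $u_a\in\Omega_a+\Omega_a$ such that $M=(G(u_a,u_b))_{a,b\in J}$ is nonsingular. If $x_a\sim p_a$ independently on $J$ and all other coordinates are fixed, then $|\mathbb E(-1)^q|\le(1-2\gamma^2)^r$.*

*Proof.* Choose $y_a$ with $y_a,y_a+u_a\in\Omega_a$. Then $p_a$ is a mixture that gives weight $2\gamma$ to the uniform distribution on this pair. Let $T$ be the set of blocks that use this component. Condition on $T$ and on all $x_a$ with $a\notin T$. Then $q$ is a quadratic function of $|T|$ uniform bits, with polar matrix $M[T]$. Apply (F1), and then Lemma S.2 with $\theta=2\gamma$. ∎

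*Proof of Proposition 3.* Suppose that the loop runs $r$ times, so $|J|=2r$. Each update takes the Schur complement of a nonsingular $2\times2$ block. The Gram matrix of $G$ on the chosen vectors is therefore nonsingular. At termination, $G+G'$ is the polar form of $g=\sum_{i=1}^r\ell_i\ell_i'$, and has rank at most $2r$. Moreover,

$$
G'(H_a,H_b)=0\qquad\text{for distinct }a,b\notin J.\tag{S6}
$$

(i) Write $|\mathbb E(-1)^q|=2^{-f}$. Conditioning on the coordinates in $D$ and applying Lemma S.3 gives $f\ge2\gamma^2r$.

Next, condition on the coordinates in $J$ instead. The function $q+g$ has polar form $G'$. By Eq. (S6), on $\prod_{a\in D}\Omega_a$ it equals a sum $\sum_{a\in D}q_a(x_a)$, where $q_a$ is quadratic with polar form $G'$ on $H_a$. Expand $(-1)^g$ by (F2). Each character contributes, up to sign, a product

$$\prod_{a\in D}\mathbb E(-1)^{q_a(x_a)+\lambda_a(x_a)}$$

with linear $\lambda_a$. Since $G'|_{H_a}\notin\mathcal K_a$, the exponent is not constant on $\Omega_a$. Each factor thus has modulus at most $1-2\gamma$. It follows that $2^{-f}\le2^r(1-2\gamma)^{|D|}$, so $f\ge2\gamma|D|-r$.

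Combining the two estimates and using $\gamma\le1/2$,

$$
|C|=2r+|D|\le\Big(\frac1{\gamma^2}+\frac1{2\gamma}+\frac1{4\gamma^3}\Big)f\le\frac f{\gamma^3}.
$$

(ii) Take $\kappa_a=G'|_{H_a}$ for $a\notin C$, and $\kappa_a=0$ otherwise. By Eq. (S6), the form $G+\sum_a\kappa_a$ equals $G+G'$ on $\bigoplus_{a\notin C}H_a$. This subspace has codimension at most $2d|C|$ in $H$. Each additional dimension raises the rank by at most two, so the rank on $H$ is at most $2r+4d|C|\le5d|C|$. ∎

## S3. Proof of the Min-Cut Law

### S3.1 General blocks

Up to normalization, $|\psi\rangle$ is obtained from $|U\rangle$ by contracting each $R_a$ with a vector. For any $L$, these contractions are local with respect to the cut defining $E(L)$, across which $|U\rangle$ has Schmidt rank $2^{E(L)}$. Hence $S_0(A)\le\Delta$. This argument applies to arbitrary pure blocks.

Run Algorithm 1 on $G_A$. Proposition 3(ii), Lemma S.1 and Eq. (S4) give

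$$
2\Delta\le5d|C|.\tag{S7}
$$

Proposition 3(i) and Eq. (3) give $S_2(A)\ge\gamma^3|C|$. Since $S_2/2\le S_\infty\le S_\alpha\le S_0$, Eq. (4) follows.

### S3.2 Single-qubit blocks

The following is a stabilizer form of Oum's extension of Tutte's linking theorem [9].

**Lemma S.4 (Linking).** *For $d=1$, the inputs $\phi_a$ can be replaced by eigenstates of $X$ or $Z$ so that the output has entropy $\Delta$ on $A$.*

*Proof.* Measuring $R_a$ in the $X$ or $Z$ basis prepares such an input. It suffices to show that one of these two measurements does not lower the min-cut, and then to iterate.

In the current stabilizer state, let $\mathcal S_B$ be the space of stabilizer labels supported on a set $B$. The entropy of $B$ is $e(B)=|B|-\dim\mathcal S_B$. For $R_a\notin B$, let $\mathcal S_B^P$ consist of the stabilizer labels supported on $B\cup R_a$ that act on $R_a$ as $I$ or $P$. After $P$ is measured, the stabilizers supported on $B$ are the restrictions of $\mathcal S_B^P$. The new entropy therefore satisfies $e_P(B)\ge|B|-\dim\mathcal S_B^P$.

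Let each of $B_1,B_2$ consist of $A$ and some remaining references other than $R_a$. The spaces $\mathcal S^X_{B_1}$ and $\mathcal S^Z_{B_2}$ intersect in $\mathcal S_{B_1\cap B_2}$, and their sum lies in $\mathcal S_{B_1\cup B_2\cup R_a}$. Thus

$$
e_X(B_1)+e_Z(B_2)\ge e(B_1\cap B_2)+e(B_1\cup B_2\cup R_a)-1\ge2\Delta-1.
$$

The two new min-cuts cannot both be at most $\Delta-1$. The final entropy is therefore at least $\Delta$, and it is at most $\Delta$ by Sec. S3.1. ∎

Inverting Eq. (S1) shows that a pure qubit has Bell probabilities $(1-\langle P\rangle^2)/2$ for $P=X,Y,Z$, together with a zero for the singlet. We may thus take $\gamma=\mu/2$, and every label of a prime qubit lies in $\Omega_a+\Omega_a$.

Let $u_a$ be the labels given by Lemma S.4, with $u_a=Z$ on ancillas. Their Gram matrix under $G_A$ has rank $2\Delta$ [1]. Being alternating, it has a nonsingular principal submatrix on a set $J$ of size $2\Delta$. Lemma S.3 now gives the upper bound in Eq. (5). The lower bound follows from $S_2\le\Delta$.

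For sharpness, choose $\phi$ whose largest nonidentity score is $\langle Z\rangle^2=1-\mu$. The state $\mathrm{CZ}|\phi\rangle|\phi\rangle$ has Schmidt rank two and marginal purity $1-\mu^2/2$. A layer of $k$ such gates across the cut has $\Delta=k$ and attains the upper bound. Bell pairs made from ancillas attain the lower bound. This completes the proof of Theorem 4. ∎

## S4. Mixed States

### S4.1 Entanglement under noise

Let $C$ be the certificate for the noiseless state, and let $\phi_C$ be the product of the intended inputs on $C$. For any pure state $\xi$ of the other inputs, the Bell distribution of $\phi_C\otimes\xi$ factorizes between $C$ and the rest. By Proposition 3(i) and Eq. (S3), the output has marginal purity at most $2^{-\gamma^3|C|}$. Its squared overlap with any product vector across $A|\bar A$ is then at most $\Lambda:=2^{-\gamma^3|C|/2}$. Maximizing over $\xi$, we find that every separable $\tau$ satisfies

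$$
\operatorname{Tr}\big[\tau\,U(\phi_C\otimes I)U^\dagger\big]\le\Lambda.\tag{S8}
$$

The same bound holds if $\phi_C$ is conjugated by a Pauli, because $U$ maps that Pauli to a product operator.

Assume $\eta>0$, since the case $\eta=0$ follows by a limit. Put $\epsilon=\eta/[(1-\eta)(2^d-1)]\le1$, and define

$$
O=U\Big(\bigotimes_{a\in C}\big[(1-\epsilon)\phi_a+\epsilon I\big]\otimes I\Big)U^\dagger .
$$

On a block of $k\le d$ qubits, $I=2^{-k}\sum_PP\phi_aP$. Each bracket is thus a positive combination of Pauli conjugates of $\phi_a$, with total weight $1+\epsilon(2^k-1)\le1/(1-\eta)$. By Eq. (S8), $\operatorname{Tr}\tau O\le\Lambda(1-\eta)^{-|C|}$.

The operator $\log O$ is a sum of terms that each involve one input block. The fidelity assumption therefore gives $\operatorname{Tr}\rho\log O\ge|C|\,\eta\log\epsilon$. Measuring in an eigenbasis of $O$ and applying the classical variational inequality for relative entropy,

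$$
D(\rho\|\tau)\ge\operatorname{Tr}\rho\log O-\log\operatorname{Tr}\tau O\ge-\log\Lambda-|C|\,h_d(\eta).\tag{S9}
$$

For $\rho^{\otimes N}$, repeating the same pivots in every copy is a valid run of Algorithm 1. The right side of Eq. (S9) is then multiplied by $N$, so it bounds $E_R^\infty$ from below. Equation (S7) gives the second inequality in Eq. (6), which is trivial if its coefficient is negative. For $d=1$, use instead the set $J$ of Sec. S3.2, with $|J|=2\Delta$ and $\Lambda=(1-\mu^2/2)^{\Delta/2}$.

The cost $E_C$ is the regularized entanglement of formation $E_F$ [16], and $E_F\ge E_R$. Hence $E_R^\infty\le E_C\le E_F$. For block-product inputs with exact ancillas, $\rho$ is a mixture of states of Schmidt rank at most $2^\Delta$, so $E_F\le\Delta$. This proves Theorem 5(a). ∎

### S4.2 Mutual information

We have $|\sqrt\rho\rangle=(U\otimes\bar U)\bigotimes_a|\sqrt{\rho_a}\rangle$, and $U\otimes\bar U$ is Clifford. We use the known bounds [17, 18]

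$$
S_\infty(AA')\le I(A:\bar A)\le S_1(AA').
$$

The right inequality is strong subadditivity. The left follows from $I(A:\bar A)\ge-2\log\operatorname{Tr}(\sqrt\rho\sqrt{\rho_A\otimes\rho_{\bar A}})$, because this trace is the overlap of $|\sqrt\rho\rangle$ with a product unit vector. Theorem 4 now gives Eq. (7).

For the last claim, write $M=\sqrt{\rho_a}\propto e^{\theta\,\mathbf n\cdot\boldsymbol\sigma/2}$ with $\theta\neq0$ and $|\mathbf n|=1$. Since $M^{\mathsf T}\propto YM^{-1}Y$, the Bell amplitudes of $|\sqrt{\rho_a}\rangle$ are, up to nonzero factors, the numbers $\frac12\operatorname{Tr}(M^{-1}PMP')$ over pairs of Paulis. The pair $(I,I)$ gives one. The pair $(\sigma_i,\sigma_j)$ gives

$$
\delta_{ij}\cosh\theta+n_in_j(1-\cosh\theta)\pm\mathrm i\sinh\theta\sum_k\varepsilon_{ijk}n_k .
$$

All nine values are nonzero when $\mathbf n$ lies on no axis, so there are ten Bell outcomes. A nonprime two-qubit state is Clifford equivalent to a product and has at most nine. Thus $|\sqrt{\rho_a}\rangle$ is prime. The Choi state is then $|U\rangle\otimes|\bar U\rangle$ with references grouped in pairs, so every $E(L)$ doubles. ∎

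## S5. Estimation for Arbitrary Blocks

The idea is to write each Bell distribution as a mixture of finitely many distributions that depend only on $d$. These need not come from quantum states.

### S5.1 A polytope of Bell distributions

For any distribution $p$ on $\mathbb F_2^{2k}$, define $s$ by the right side of Eq. (S1). Let $\mathcal P_k$ be the set of distributions satisfying

$$
s(v)\ge0\ \text{ for all }v,\qquad\sum_vs(v)(-1)^{\omega(v,y)}\ge0\ \text{ for all }y.\tag{S10}
$$

This is a polytope. It contains the Bell distribution of every state $\sigma$, for which the second sum equals $2^k\operatorname{Tr}[\sigma P(y)\sigma P(y)]$. Both conditions are preserved under products. The second makes $s$ a nonnegative combination of characters, so every subspace $W'$ and vector $w$ satisfy

$$
\sum_{v\in W'}s(v+w)\le\sum_{v\in W'}s(v).\tag{S11}
$$

Let $\gamma_d\in(0,1/2]$ be a lower bound on the nonzero entries of all vertices of $\mathcal P_1,\dots,\mathcal P_d$.

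The algorithm writes each $p_a$ as a convex combination of vertices, by solving a linear program of constant size. It samples one vertex $b_a$ independently for each block, and we denote the law of $b=(b_a)$ by $\pi$. It then runs Algorithm 1 on $G_A$ and the supports of the $b_a$, with a fixed rule for breaking ties. The output is $R=|C(b)|$. For fixed $d$, all steps take polynomial time.

Let $s_b$ be the score function of $\bigotimes_ab_a$, and define $f$ by

$$
2^{-f(b)}=2^{-|A|}\sum_{v\in W}s_b(v)=\mathbb E_{x\sim b}(-1)^{q_A(x)}\in(0,1].
$$

This expression is linear in each $b_a$, so

$$
2^{-S_2(A)}=\mathbb E_\pi2^{-f}.\tag{S12}
$$

**Lemma S.5.** *(a) Changing one $b_a$ changes $f$ by at most $2d$. (b) If $b'$ agrees with $b$ on $C(b)$, then $f(b')\ge\gamma_d^3|C(b)|$. (c) $f(b)\le3d|C(b)|$.*

*Proof.* (a) The subspace $W'=\{v\in W:v_a=0\}$ has index at most $4^d$ in $W$. By Eqs. (S10) and (S11),

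$$\sum_{W'}s_b\le\sum_Ws_b\le4^d\sum_{W'}s_b.$$

The sum over $W'$ does not depend on $b_a$.

(b) Condition on the coordinates outside $C(b)$ and apply Proposition 3(i).

(c) Take the forms $\kappa_a$ from Proposition 3(ii). Add to $q_A$ quadratic functions of the individual blocks that vanish on their supports and have these polar forms. Compose the result with an affine projection of $V$ onto the affine hull of the support, which is a coset of $H$. This gives a quadratic $g$ on $V$ that equals $q_A$ on the support and has polar rank $2j\le5d|C(b)|$. By (F2),

$$
1=\mathbb E_{x\sim b}(-1)^{g+q_A}\le2^j\max_w\big|\mathbb E_{x\sim b}(-1)^{q_A(x)+\omega(w,x)}\big|.
$$

By Eq. (S2), the last expectation is $2^{-|A|}\sum_{v\in W}\pm s_b(v+w)$. Its modulus is at most $2^{-f(b)}$ by Eqs. (S10) and (S11). Hence $f(b)\le j$. ∎

### S5.2 Proof of Theorem 6

Write $S=S_2(A)$ and $\bar R=\mathbb E_\pi R$. Jensen's inequality, Eq. (S12) and Lemma S.5(c) give $S\le\mathbb E_\pi f\le3d\bar R$.

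For the lower bound, define the probability distribution $\pi'(b)=2^{S-f(b)}\pi(b)$. Then

$$S=\mathbb E_{\pi'}f+D(\pi'\|\pi).$$

Both terms are nonnegative, so each is at most $S$. Marton's inequality [19] provides a coupling of $b\sim\pi$ and $b'\sim\pi'$ with

$$
\mathbb E\sum_a\Pr[b_a\ne b'_a\mid b]^2\le2\ln2\cdot D(\pi'\|\pi)\le2S.\tag{S13}
$$

To construct it, couple $\pi_a$ maximally with $\pi'(\cdot\mid b'_{<a})$, one block at a time. Given $b$ and $b'_{<a}$, the probability of disagreement at $a$ is $(1-z)_+$, where $z=\pi'(b_a\mid b'_{<a})/\pi_a(b_a)$. Equation (S13) follows from $(1-z)_+^2\le2(z\ln z-z+1)$, Jensen's inequality and the chain rule.

By Lemma S.5(a) and (b), every pair satisfies

$$\gamma_d^3|C(b)|\le f(b')+2d\,\#\{a\in C(b):b_a\ne b_a'\}.$$

Take expectations, and apply the Cauchy–Schwarz inequality together with Eq. (S13):

$$
\gamma_d^3\bar R\le S+2d\sqrt{2\bar RS}\le S+\frac{\gamma_d^3}2\bar R+\frac{4d^2}{\gamma_d^3}S .
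$$

Rearranging gives Eq. (8) with $c_d=\gamma_d^6/(10d^2)$. ∎

## S6. Strong Converse for Clifford-Entanglable States

We first show that when small blocks generate many large ones, some union of the small blocks has a large min-cut. The differentiation step is in the spirit of Flanders' analysis of matrix spaces of bounded rank [20].

We use the multiplicity Schwartz–Zippel lemma [21] in the following form: the order of vanishing of a nonzero polynomial of degree $k$ over $\mathbb F_2$, averaged over all binary points, is at most $k/2$.

**Lemma S.6.** *Let $V=\bigoplus_{a=1}^NV_a$ be an orthogonal sum of symplectic spaces of dimension $2m$. Suppose that $\omega=\sum_jG_j$, where each bilinear form $G_j$ has rank less than $2m$. Then for some binary vector $z$, the form $G_z=\sum_jz_jG_j$ satisfies*

$$\operatorname{rank}(G_z+\omega_L)\ge N/4\qquad\text{for every }L\subseteq[N].$$

*Proof.* Put $r=\max_z\min_L\operatorname{rank}(G_z+\omega_L)$. We must show that $N\le4r$.

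Call two lists $X=(x_1,\dots,x_k)$ and $Y=(y_1,\dots,y_k)$ *admissible* if each vector lies in a single $V_a$ and $\omega(x_i,y_l)=0$ for all $i,l$. Then every $\omega_L$ vanishes on $X\times Y$. The matrix $M(z)=G_z(X,Y)$ therefore has rank at most $r$ at every binary point.

Now treat the $z_j$ as indeterminates. Choose admissible lists with $\det M(z)\neq0$ and with $k\ge0$ as large as possible. The determinant has degree $k$ and vanishes to order at least $k-r$ at every binary point. Hence $k-r\le k/2$, that is, $k\le2r$.

It remains to prove $N\le2k$. Otherwise some $V_a$ contains no listed vector. For $u,v\in V_a$, consider the Schur complement over $\mathbb F_2(z)$,

$$
\Sigma(u,v)=G_z(u,v)-G_z(u,Y)\,M^{-1}G_z(X,v).
$$

If $\omega(u,v)=0$, appending $u$ to $X$ and $v$ to $Y$ preserves admissibility. Maximality of $k$ then forces $\Sigma(u,v)=0$.

In particular, $\Sigma$ is alternating. In a symplectic basis $e_i,f_i$, only the entries $\Sigma(e_i,f_i)=\Sigma(f_i,e_i)$ can be nonzero. These are all equal, because $\omega(e_i+e_l,f_i+f_l)=0$. Thus $\Sigma=\lambda(z)\,\omega_a$ for a rational function $\lambda$.

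Define

$$
\hat u=u-\sum_i\big(G_z(u,Y)M^{-1}\big)_i\,x_i,\qquad\check v=v-\sum_l\big(M^{-1}G_z(X,v)\big)_l\,y_l .
$$

Formal differentiation of $\Sigma$, using $\partial_jM^{-1}=-M^{-1}G_j(X,Y)M^{-1}$, gives

$$
(\partial_j\lambda)\,\omega(u,v)=G_j(\hat u,\check v).
$$

As a matrix in a basis of $V_a$, the right side has rank less than $2m$. The left side has rank $2m$ unless it vanishes. Hence both sides vanish for every $j$.

Summing over $j$ gives $\omega(\hat u,\check v)=0$. But admissibility and the choice of $a$ give $\omega(\hat u,\check v)=\omega(u,v)$, which is not identically zero. This contradiction proves $N\le2k\le4r$. ∎

*Proof of Theorem 7.* By linearity, we may assume that $\tau$ is a marginal of a pure state $U\bigotimes_j|\psi_j\rangle$ whose blocks have at most $d$ qubits. For a suitable unit vector $\xi$ on the discarded qubits, the fidelity is

$$
F=\Big|\Big(\bigotimes_j\langle\psi_j|\Big)\,U^\dagger\big(|\phi\rangle^{\otimes N}\otimes|\xi\rangle\big)\Big|^2 .
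$$

Regard $U^\dagger$ as the encoder and $\phi^{\otimes N}\otimes\xi$ as its input. Let $G_j$ be the cut form of the qubits carrying $\psi_j$, restricted to the labels of the $N$ copies of $\phi$. Cut forms add over disjoint regions, so $\sum_jG_j=\omega$. Each $G_j$ has rank at most $2d<2m$.

Take $z$ from Lemma S.6, and let $A$ be the union of the blocks with $z_j=1$. Run Algorithm 1 on $G_z$, with the $N$ copies of $\phi$ as blocks. Proposition 3(ii) and Lemma S.1 give $5m|C|\ge N/4$.

Once the Bell label of $\xi$ is fixed, $q_A$ has polar form $G_z$ in the remaining labels. By Proposition 3(i) and Eq. (S3), the state $U^\dagger(|\phi\rangle^{\otimes N}\otimes|\xi\rangle)$ has purity at most $2^{-\gamma^3|C|}$ on $A$. The vector $\bigotimes_j|\psi_j\rangle$ is a product across this cut, so $F$ is at most the square root of that purity:

$$
F\le2^{-\gamma^3|C|/2}\le2^{-\gamma^3N/(40m)}.\qquad∎
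$$
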